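\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\vstar}{V^\star}
\newcommand{\qstar}{Q^\star}
\newcommand{\hstar}{h^\star}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\ph}{\hat{p}}
\newcommand{\That}{\widehat{\mathcal{T}}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\clipH}{\mathrm{Clip}_H}
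\newcommand{\varstar}{\mathrm{Var}^\star_\gamma}
\newcommand{\spn}[1]{\Vert #1\Vert_{\mathrm{sp}}}

\title{A Short Proof of Variance-Dependent Regret Bounds\\ for Infinite-Horizon MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds that adapt to the variance of a Markov decision process (MDP) tend to have long proofs, because the model error and the variance of the value error must be bounded in terms of each other. For infinite-horizon MDPs, Zamir, Zurek and Chen proved in this way that their algorithm FOCUS has $\gamma$-regret and average-reward regret $\widetilde O(\sqrt{SA\,\mathrm{Var}^\star}+\Gamma HSA)$. We give a short proof of their theorem, for the same algorithm and under the same hypotheses. A positive concave function of the value error yields a nonnegative supermartingale in which the variance of that error cancels at every step. The only probabilistic tools needed are Markov's inequality and the empirical Bernstein inequality for i.i.d.\ samples. The proof uses no Freedman-type inequality and solves no self-bounding inequality, and it gives a smaller logarithmic factor in the leading term.
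\end{abstract}

\section{Introduction}

This note concerns regret minimization in a finite MDP whose transitions are unknown and which is never reset. Two objectives are standard: the average-reward regret \citep{auer}, and the $\gamma$-regret \citep{liu}. \citet{zzc} introduced the algorithm FOCUS and proved that it satisfies, for both objectives, a bound of the form
\[
\widetilde O\big(\sqrt{SA\,\mathrm{Var}^\star}+\Gamma HSA\big).
\]
Here $S$ and $A$ count states and actions, $\Gamma$ is the largest number of successors of a state-action pair, $H$ bounds the span of the optimal value function $\vstar$, and $\mathrm{Var}^\star$ adds up the one-step variances of $\vstar$ along the trajectory. The leading term is minimax optimal up to logarithms, and it vanishes on deterministic MDPs.

The difficulty is that the estimate $\Vh$ depends on the data, so the analysis meets the variance of $\Vh-\vstar$ as well as that of $\vstar$. The original proof accumulates this unwanted variance over time. It bounds the total model error by the accumulated variance, and then, through a second decomposition, the accumulated variance by the total model error. Each of the two decompositions needs a martingale inequality with a random variance and ends with an implicit inequality to be solved. We show that this loop is unnecessary.

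\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Ingredient & \citet{zzc} & This note\\
\midrule
I.i.d.\ concentration & Bernstein, empirical Bernstein & empirical Bernstein\\
Martingale concentration & Freedman-type bound, twice & Markov's inequality, once\\
Cumulative variance of $\Vh-\vstar$ & second decomposition & does not arise\\
Self-bounding inequalities & two & none\\
Monotonicity of the update & imported lemma & proved in one display\\
Contraction and fixed point & used & not used\\
Leading term & $U\sqrt{SA\varstar}$ & $\sqrt{USA\varstar}$\\
\bottomrule
\end{tabular}
\caption{\textbf{What the two proofs of the $\gamma$-regret bound use.} Here $U=\log(9S^2AT/\delta)$.}
\label{tab}
\end{table}

\subsection{Contributions}

We reprove the main theorem of \citet{zzc} in its discounted and average-reward forms (their Theorems 3.3 and 3.5). Two changes account for most of the simplification shown in Table~\ref{tab}.

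First, we bound the sum of the \emph{suboptimality gaps} of the chosen actions, using an elementary potential lemma (Lemma~\ref{lem:potential}). The lemma tolerates, at no cost, a one-step error proportional to the variance of $\Vh-\vstar$, so that variance is never summed. Second, the passage from gaps to regret involves only the fixed function $\vstar$. It is therefore covered by the i.i.d.\ confidence event that optimism needs anyway.

The potential lemma also gives, by a direct substitution, the worst-case bound on $\mathrm{Var}^\star$, which has its own proof in \citet{zzc}. Their lower bounds are separate results, and we do not revisit them.

\subsection{Related Work}

\paragraph{Variance-Dependent Regret}
The closest work is \citet{zzc}, which contains the only earlier proof of the theorem that we know. From it we keep the splitting $\Vh=\vstar+(\Vh-\vstar)$ and the use of coordinatewise concentration for the second part, devices that go back at least to \citet{azar}. The bonus, its monotonicity, and the proof of optimism by induction originate with \citet{zhang}; see also \citet{zhou}. \citet{zbzc} prove a stability estimate for a different bonus that is similar in spirit to \eqref{eq:lip} below. The comparison of discounted and average-reward values is due to \citet{wei}.

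\paragraph{Gaps and Potentials}
Writing regret through gaps is classical \citep{burnetas,simchowitz}. Extracting a variance from the square of a value function is also standard. In particular, \citet{lee} use quadratic corrections to absorb variance terms in episodic MDPs, in an analysis based on Freedman's inequality. Products of ratios of a positive test function are a basic tool of Donsker--Varadhan theory; see \citet{km}. Comparing means and variances through Hellinger distance is familiar from second-order bounds such as those of \citet{wang}. Our contribution is to combine the quadratic potential with the product form and apply it to the gaps.

\section{Preliminaries}

\paragraph{MDP Basics}
The state set $\St$ and action set $\A$ have sizes $S$ and $A$. A pair $(s,a)$ has a known reward $r(s,a)\in[0,1]$ and an unknown next-state distribution $P_{s,a}$, viewed as a row vector. Put $\Gamma=\max_{s,a}|\mathrm{supp}\,P_{s,a}|$. For $\gamma\in(0,1)$, the optimal discounted values lie in $[0,\frac1{1-\gamma}]$ and solve
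\[
\qstar_\gamma(s,a)=r(s,a)+\gamma P_{s,a}\vstar_\gamma,\qquad \vstar_\gamma(s)=\max_a\qstar_\gamma(s,a).
\]
In a weakly communicating MDP the optimal gain is a scalar $\rho^\star$, and the bias $\hstar$ of a Blackwell-optimal policy satisfies the optimality equation \citep{puterman}
\begin{equation}\label{eq:aroe}
\rho^\star+\hstar(s)=\max_a\{r(s,a)+P_{s,a}\hstar\}.
\end{equation}

\paragraph{Online RL and Regrets}
At time $t=1,\dots,T$ the learner sees $s_t$ and selects $a_t$. Let $\F_t=\sigma(s_1,a_1,\dots,s_t,a_t)$. Given $\F_t$, the state $s_{t+1}$ has law $P_t:=P_{s_t,a_t}$. With $r_t=r(s_t,a_t)$, the two objectives are
\[
\reg_\gamma(T)=\sum_{t=1}^T\big((1-\gamma)\vstar_\gamma(s_t)-r_t\big),\qquad
\reg(T)=\sum_{t=1}^T(\rho^\star-r_t).
\]
The gap at time $t$ is $\Delta_t=\vstar_\gamma(s_t)-\qstar_\gamma(s_t,a_t)\ge0$.

\paragraph{Additional Notation}
For $V\in\R^\St$, its span is $\spn V=\max V-\min V$, and $\V(p,V)$ is its variance under a distribution $p$. Let $\clipH V=\min\{V,\min V+H\}$ and $(MQ)(s)=\max_aQ(s,a)$. Both maps preserve order and commute with adding constants. Inequalities between vectors are entrywise, $\one_x$ is the indicator of the state $x$, and $z_+=\max\{z,0\}$. The notation $\widetilde O$ suppresses logarithms of $S,A,T,1/\delta$.

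\section{Main Results}

We recall the algorithm and the variance parameter, and then state the guarantees for the two objectives.

\subsection{Algorithm}

Let $\Ph^{(n)}_{s,a}$ be the empirical distribution of the first $n$ successors of $(s,a)$, taken to be uniform if $n=0$. Define
\[
b^{(n)}_{s,a}(V)=\max\Big\{4\sqrt{u\,\V(\Ph^{(n)}_{s,a},V)},\ 32Hu\Big\},\qquad
u=\frac{U}{\max\{n,1\}},\qquad U=\log\frac{9S^2AT}{\delta}>2 .
\]
Given counts $N_k$, the optimistic Bellman operator is
\[
(\That_kQ)(s,a)=r(s,a)+\gamma\big(\Ph^{(n)}_{s,a}V+b^{(n)}_{s,a}(V)\big),
\qquad n=N_k(s,a),\quad V=\clipH MQ .
\]
Algorithm~\ref{alg} is FOCUS, changed only in notation. The time steps that use $\Qh_k$ form episode $k$, and we write $\Vh_k=\clipH M\Qh_k$.

\begin{algorithm2e}[h]
\caption{FOCUS \citep{zzc}}\label{alg}
\DontPrintSemicolon
\KwIn{$T\ge1$, $\gamma\in(0,1)$, $\delta\in(0,1)$, $H\ge1$}
$k\gets1$ and $\Qh_1\equiv\frac1{1-\gamma}$\;
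\For{$t=1,\dots,T$}{
 Play a maximizer $a_t$ of $\Qh_k(s_t,\cdot)$ and record $s_{t+1}$\;
 \If{the number of visits to $(s_t,a_t)$ is now one of $1,2,4,\dots$}{
  $k\gets k+1$, \ $\tau_k\gets t$, \ $N_k\gets$ the current visit counts of all pairs\;
  $\Qh_k\gets\That_k^{J_k}\zero$, where $J_k=\big\lceil\frac1{1-\gamma}\log\big((1+32HU)\tau_k\big)\big\rceil$\;
 }
}
\end{algorithm2e}

\subsection{Variance Parameters}

\begin{definition}[\citealp{zzc}]
The cumulative variance is $\varstar=\sum_{t=1}^T\V(P_t,\vstar_\gamma)$.
\end{definition}

The next lemma converts bounds in terms of $\varstar$ into minimax bounds. It is Lemma 3.2 of \citet{zzc} without the $\log T$, and the two theorems below do not depend on it. Its proof is in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
For any learner and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\varstar\le32\spn{\vstar_\gamma}T+8\spn{\vstar_\gamma}^2\log(4/\delta).
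\]
\end{lemma}

\subsection{Main Results for Discounted Setting}

Below, $C$ denotes a universal constant and $L=1+\log T\le U$.

\begin{theorem}[Variance-Dependent $\gamma$-Regret Bound]\label{thm:disc}
Let $T\ge1$, $\gamma,\delta\in(0,1)$ and $H\ge\max\{1,\spn{\vstar_\gamma}\}$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\max\Big\{\reg_\gamma(T),\ \sum_{t=1}^T\Delta_t\Big\}\le C\Big(\sqrt{USA\varstar}+\Gamma HSAUL\Big).
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. The condition $H\ge1$ is part of the original specification of FOCUS, so this statement includes Theorem 3.3 of \citet{zzc}.

\subsection{Main Results for Average-Reward Setting}

The reduction to the discounted case uses a known comparison \citep{wei}, proved for completeness in Appendix~\ref{app:red}.

\begin{lemma}\label{lem:red}
In a weakly communicating MDP, $\big\|\vstar_\gamma-\frac{\rho^\star}{1-\gamma}\big\|_\infty\le\spn\hstar$ for all $\gamma\in(0,1)$.
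\end{lemma}

Hence $\spn{\vstar_\gamma}\le2\spn\hstar$ and $\reg(T)\le\reg_\gamma(T)+(1-\gamma)T\spn\hstar$. Taking $\gamma=1-1/T$ in Theorem~\ref{thm:disc} now gives Theorem 3.5 of \citet{zzc}.

\begin{theorem}[Variance-Dependent Regret Bound]\label{thm:avg}
Let the MDP be weakly communicating, $T\ge2$, $\delta\in(0,1)$ and $H\ge\max\{1,2\spn\hstar\}$. With probability at least $1-\delta$, Algorithm~\ref{alg} with $\gamma=1-1/T$ satisfies
\[
\reg(T)\le C\Big(\sqrt{USA\,\mathrm{Var}^\star_{1-1/T}}+\Gamma HSAUL\Big).
\]
\end{theorem}

By Lemma~\ref{lem:var}, the regret is then $\widetilde O(\sqrt{\spn\hstar SAT}+\Gamma HSA)$ with probability at least $1-2\delta$.

\section{Technical Highlights}

This section explains the two ideas behind the proof.

\subsection{How Concavity Cancels the Variance of the Value Error}

Let $D=\Vh_k-\vstar_\gamma$. Subtracting the true Bellman equation from the optimistic one leads to
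\[
\Delta_t\le\big(P_tD-D(s_t)\big)+\frac{\V(P_t,D)}{8H}+e_t,
\]
where the errors $e_t$ add up to the bound we want. Summing this inequality would leave us with the cumulative variance of $D$ and with a martingale driven by $D$, and that is where the loop in the original proof begins.

Instead we rescale $D$ to take values in $[1,2]$ and follow $\Phi=5-D^2$. Since $\Phi$ is \emph{decreasing} in $D$, a gap lowers its conditional mean. Since it is \emph{strongly concave}, the variance of $D$ lowers the conditional mean too, by enough to cancel the variance term above. Since it is \emph{positive}, the one-step estimates can be multiplied, and Markov's inequality gives an exponential tail. Finally, $\Phi$ stays in $[1,4]$, so a change of episode costs at most a factor of $4$.

\subsection{How Gaps Remove the Remaining Martingale}

The Bellman equation gives the identity
\begin{equation}\label{eq:identity}
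(1-\gamma)\vstar_\gamma(s_t)-r_t=\Delta_t+\gamma\big(P_t\vstar_\gamma-\vstar_\gamma(s_t)\big).
\end{equation}
After an index shift, the last terms form a martingale whose function is $\vstar_\gamma$, rather than the changing estimate $\Vh_k$. Sorted by state-action pair, it becomes $SA$ partial sums of i.i.d.\ variables, which are exactly the sums that the bonus was designed to control. Bounding them separately loses a factor $\sqrt{SA}$, which the theorem allows.

\section{Conclusion}

The guarantees for FOCUS follow from one confidence event and one bounded potential. The factor $\Gamma$ enters only through the Hellinger estimate \eqref{eq:hell}. Whether it can be removed, as \citet{zzc} ask, is not settled by this argument.

\appendix

\section{Technical Lemmas}

The first lemma is the only result quoted in the proof of Theorem~\ref{thm:disc}. It is Theorem 4 of \citet{mp}, rescaled and applied to both tails.

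\begin{lemma}[Empirical Bernstein Inequality]\label{lem:mp}
Let $\ph$ be the empirical distribution of $n\ge2$ independent samples from $p$, let $f$ be a fixed function with $\spn f\le H$, and let $U>0$. With probability at least $1-4e^{-U}$,
\[
|(\ph-p)f|\le\sqrt{\frac{2U\,\V(\ph,f)}{n-1}}+\frac{7HU}{3(n-1)}.
\]
\end{lemma}

The second lemma holds for an arbitrary learner.

\begin{lemma}[Concave Potential]\label{lem:potential}
Fix $R>0$, $m\ge1$ and $\alpha\in(0,1)$. For $t\le T$, let $g_t\ge0$ and $D_t\in\R^\St$ be $\F_t$-measurable, with $\spn{D_t}\le R$. Suppose that $\{1,\dots,T\}$ always splits into at most $m$ intervals on each of which $D_t$ does not change. Define
\[
e_t=\Big(g_t+D_t(s_t)-P_tD_t-\frac{\V(P_t,D_t)}{4R}\Big)_+ .
\]
Then, with probability at least $1-\alpha$,
\[
\sum_{t=1}^Tg_t\le8\sum_{t=1}^Te_t+2R\log\frac{4^m}{\alpha}.
\]
\end{lemma}

\begin{proof}
Dividing $g_t,D_t,e_t$ by $R$, we may take $R=1$. Shift each $D_t$ so that its minimum is $1$. Then $D_t$ has values in $[1,2]$, and $\Phi_t=5-D_t^2$ has values in $[1,4]$. Write $x=D_t(s_t)$, $\mu=P_tD_t$ and $v=\V(P_t,D_t)$. Since $x-\mu\le e_t+v/4-g_t$ and $2\le x+\mu\le4$,
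\[
P_t\Phi_t-\Phi_t(s_t)=(x+\mu)(x-\mu)-v\le4e_t-2g_t .
\]
Dividing by $\Phi_t(s_t)\in[1,4]$ gives $P_t\Phi_t/\Phi_t(s_t)\le1+4e_t-g_t/2\le\exp(4e_t-g_t/2)$. So the $t$-th factor of
\[
Z=\prod_{t=1}^T\frac{\Phi_t(s_{t+1})}{\Phi_t(s_t)}\exp\Big(\frac{g_t}2-4e_t\Big)
\]
has conditional mean at most $1$ given $\F_t$, and $\E Z\le1$. By Markov's inequality, $Z\le1/\alpha$ with probability at least $1-\alpha$. On each interval the ratios telescope to a number that is at least $1/4$, so $Z\ge4^{-m}\exp\sum_t(g_t/2-4e_t)$. Take logarithms.
\end{proof}

\section{Proof of Theorem~\ref{thm:disc}}\label{app:main}

We omit the subscript $\gamma$ from $\vstar$ and $\qstar$. When a pair $(s,a)$ and a count $n$ are understood, we abbreviate
\[
p=P_{s,a},\qquad \ph=\Ph^{(n)}_{s,a},\qquad b=b^{(n)}_{s,a},\qquad \sigma(f)=\sqrt{\V(p,f)},\qquad \eta=\sqrt{32\Gamma u}.
\]
Note that $4\sqrt u\le\eta$. Standard deviation is subadditive and unchanged by adding constants, so $b$ has both properties too. For $n\ge1$ set
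\[
\beta_{s,a}(n)=4\sqrt u\,\sigma(\vstar)+2H\eta^2=4\sqrt{\frac{U\,\V(P_{s,a},\vstar)}n}+\frac{64\Gamma HU}n .
\]
Let $N(s,a)$ be the number of visits to $(s,a)$ in all $T$ steps, so that $\varstar=\sum_{s,a}N(s,a)\V(P_{s,a},\vstar)$. By $\sum_{j\le N}j^{-1/2}\le2\sqrt N$, $\sum_{j\le T}j^{-1}\le L$ and Cauchy--Schwarz,
\begin{equation}\label{eq:B}
B:=\sum_{s,a}\sum_{j=1}^{N(s,a)}\beta_{s,a}(j)\le8\sqrt{USA\varstar}+64\Gamma HSAUL .
\end{equation}
We will bound the gaps and the regret by $O(B+HSAUL)$.

\paragraph{Step 1: Concentration}
Draw $T$ independent successors for every pair in advance, and reveal the $j$-th at the $j$-th visit. This does not change the law of the trajectory, and it defines $\Ph^{(n)}_{s,a}$ for all $n\le T$. Let $\mathcal E$ be the event that
\begin{equation}\label{eq:event}
|(\ph-p)f|\le b(f)\quad\text{for all }(s,a),\ 0\le n\le T,\ f\in\{\vstar\}\cup\{H\one_x:x\in\St\}.
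\end{equation}
For $n\le1$ the inequality is automatic, because $b\ge H$. For $n\ge2$ the bound in Lemma~\ref{lem:mp} is at most $2\sqrt{u\V(\ph,f)}+\frac{14}3Hu\le b(f)$. Thus $\mathcal E$ fails with probability at most $4(S+1)SATe^{-U}\le8\delta/9$. The indicators in \eqref{eq:event} let us handle functions that depend on the data.

\begin{lemma}\label{lem:transfer}
On $\mathcal E$, for all $(s,a)$, all $1\le n\le T$ and all $f$ with $\spn f\le2H$,
\[
|(\ph-p)f|\le2\eta\,\sigma(f)+2H\eta^2,\qquad b(f)\le4\sqrt u\,\sigma(f)+2H\eta^2 .
\]
In particular, $|(\ph-p)\vstar|\le b(\vstar)\le\beta_{s,a}(n)$.
\end{lemma}

\begin{proof}
Let $\xi=\sqrt{\ph}-\sqrt p$, entrywise. Taking $f=H\one_x$ in \eqref{eq:event} gives
\[
\max\big\{|\xi(x)|\sqrt{\ph(x)},\ \xi(x)^2\big\}\le|\ph(x)-p(x)|\le\max\big\{4\sqrt{u\ph(x)},\ 32u\big\}.
\]
Whichever term on the right is larger, $\xi(x)^2\le32u$. As $\xi$ vanishes off the support of $p$,
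\begin{equation}\label{eq:hell}
\|\xi\|_2\le\eta .
\end{equation}
Now take any $f$ as in the statement and shift it so that $pf=0$. Then $|f|\le2H$ and $\|\sqrt p\,f\|_2=\sigma(f)$. The first claim follows from $\ph-p=2\xi\sqrt p+\xi^2$ and Cauchy--Schwarz. Next, $\sqrt{\V(\ph,f)}\le\|(\sqrt p+\xi)f\|_2\le\sigma(f)+2H\eta$. Together with $4\sqrt u\le\eta$ and $32u\le\eta^2$, this gives the second claim.
\end{proof}

\paragraph{Step 2: Optimism}
We need two properties of the computed estimates.

\begin{lemma}\label{lem:opt}
On $\mathcal E$, every episode $k\ge2$ has $\Qh_k\le\That_k\Qh_k$ and $(1-\gamma)(\Vh_k-\vstar)\ge-1/\tau_k$.
\end{lemma}

\begin{proof}
Let $V\le W$ have spans at most $H$. The difference $\V(\ph,W)-\V(\ph,V)$ is the covariance under $\ph$ of $W+V$ and $W-V$. Since $W+V$ is within $2H$ of its mean, this covariance is at most $2H\ph(W-V)$ in absolute value. Therefore
\begin{equation}\label{eq:lip}
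|b(W)-b(V)|=\frac{|b(W)^2-b(V)^2|}{b(W)+b(V)}\le\frac{16u\cdot2H\,\ph(W-V)}{64Hu}=\frac12\,\ph(W-V).
\end{equation}
So $\ph V+b(V)\le\ph W+b(W)$, and $\That_k$ preserves order. Applying $\That_k^{J_k}$ to $\zero\le\That_k\zero$ proves the first claim.

For a constant $c$ we have $\clipH M(\qstar-c)=\vstar-c$, so \eqref{eq:event} gives $\That_k(\qstar-c)\ge\qstar-\gamma c$. Starting from $\zero\ge\qstar-\frac1{1-\gamma}$, induction yields $\Qh_k\ge\qstar-\frac{\gamma^{J_k}}{1-\gamma}$. Apply $\clipH M$ and use $\gamma^{J_k}\le e^{-(1-\gamma)J_k}\le1/\tau_k$.
\end{proof}

\paragraph{Step 3: Bounding the gaps}
For $t$ in episode $k$, let $D_t=\Vh_k-\vstar$. It is $\F_t$-measurable and has span at most $2H$. There are at most $1+SA(1+\log_2T)\le3SAL$ episodes. These facts hold whether or not $\mathcal E$ occurs. Apply Lemma~\ref{lem:potential} with $g_t=\Delta_t$, $R=2H$, $m=3SAL$ and $\alpha=e^{-U}\le\delta/9$. With probability at least $1-\delta/9$,
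\begin{equation}\label{eq:gaps}
\sum_t\Delta_t\le8\sum_te_t+16HSAUL,\qquad
e_t=\Big(\Delta_t+D_t(s_t)-P_tD_t-\frac{\V(P_t,D_t)}{8H}\Big)_+ .
\end{equation}
From now on assume both $\mathcal E$ and \eqref{eq:gaps}, which hold together with probability at least $1-\delta$. We claim that
\begin{equation}\label{eq:claim}
e_t\le28\,\beta_{s,a}(j)\quad\text{if time $t$ is the $j$-th visit to $(s,a)$.}
\end{equation}
For $j=1$ this is immediate: $\Delta_t\le1+\spn\vstar\le2H$, so $e_t\le4H\le\beta_{s,a}(1)$.

Let $j\ge2$. Let $k\ge2$ be the current episode, $n=N_k(s,a)$ and $D=D_t$. The counts were refreshed when the number of visits to $(s,a)$ reached the largest power of two strictly below $j$, so $j/2\le n\le\tau_k$. By the greedy choice and Lemma~\ref{lem:opt},
\[
\Vh_k(s)\le\Qh_k(s,a)\le r(s,a)+\gamma\big(\ph\Vh_k+b(\Vh_k)\big),\qquad \gamma\,pD\le pD+1/n .
\]
Subtracting $\qstar(s,a)=r(s,a)+\gamma p\vstar$ from the first inequality, we obtain
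\begin{align*}
\Delta_t+D(s)
&\le\gamma\big(pD+(\ph-p)D+(\ph-p)\vstar+b(\vstar+D)\big)\\
&\le pD+1/n+|(\ph-p)D|+b(D)+2b(\vstar)\\
&\le pD+3\eta\,\sigma(D)+5H\eta^2+2\beta_{s,a}(n)\\
&\le pD+\frac{\sigma(D)^2}{8H}+23H\eta^2+2\beta_{s,a}(n).
\end{align*}
The second line uses \eqref{eq:event} and subadditivity of $b$. The third uses Lemma~\ref{lem:transfer} and $1/n\le H\eta^2$. The fourth is the AM--GM inequality. As $2H\eta^2\le\beta_{s,a}(n)$ and $n\ge j/2$, we get $e_t\le14\beta_{s,a}(n)\le28\beta_{s,a}(j)$, which is \eqref{eq:claim}. Substituting in \eqref{eq:gaps},
\begin{equation}\label{eq:gapsum}
\sum_t\Delta_t\le224B+16HSAUL .
\end{equation}

\paragraph{Step 4: From gaps to regret}
Consider a pair $(s,a)$ visited $N\ge1$ times. By Lemma~\ref{lem:transfer}, and because $\beta_{s,a}$ is decreasing,
\[
\sum_{t:\,(s_t,a_t)=(s,a)}\big(P_t\vstar-\vstar(s_{t+1})\big)=N\big(P_{s,a}-\Ph^{(N)}_{s,a}\big)\vstar\le N\beta_{s,a}(N)\le\sum_{j=1}^N\beta_{s,a}(j).
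\]
Add these inequalities over all pairs. Since $\vstar(s_{T+1})-\vstar(s_1)\le H$, we find $\sum_t(P_t\vstar-\vstar(s_t))\le B+H$. Now \eqref{eq:identity} and \eqref{eq:gapsum} give
\[
\reg_\gamma(T)\le\sum_t\Delta_t+B+H\le225B+17HSAUL,
\]
and \eqref{eq:B} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

Let $R=\spn{\vstar_\gamma}$. If $R=0$ then $\varstar=0$. Otherwise apply Lemma~\ref{lem:potential} with $D_t=-\vstar_\gamma$, $g_t=\V(P_t,\vstar_\gamma)/(4R)$, $m=1$ and $\alpha=\delta$. Since $\vstar_\gamma(s_t)\ge\gamma P_t\vstar_\gamma$,
\[
e_t=\big(P_t\vstar_\gamma-\vstar_\gamma(s_t)\big)_+\le(1-\gamma)P_t\vstar_\gamma\le1 .
\]
Hence $\varstar/(4R)\le8T+2R\log(4/\delta)$ with probability at least $1-\delta$. \qed

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

The map $(\mathcal TV)(s)=\max_a\{r(s,a)+\gamma P_{s,a}V\}$ preserves order, and its iterates converge to $\vstar_\gamma$. Put $h=\hstar-\min\hstar\ge0$ and $V=\frac{\rho^\star}{1-\gamma}+h$. Because $\gamma P_{s,a}h\le P_{s,a}h$, equation \eqref{eq:aroe} gives $\mathcal TV\le V$. Thus $\vstar_\gamma\le V\le\frac{\rho^\star}{1-\gamma}+\spn\hstar$. With $h=\hstar-\max\hstar\le0$ the inequalities reverse, and $\vstar_\gamma\ge\frac{\rho^\star}{1-\gamma}-\spn\hstar$. \qed

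\end{document}
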